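# The Limits of Consistency in Semantic Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when behaviorally correct learners from text can be assumed consistent. Kötzing, Schirneck and Seidel (2017) established this normal form for six of the nine semantic learning restrictions they compared, and Doskoč and Kötzing (2020) added a seventh. We settle the remaining two. Non-U-shaped learners can always be made consistent, but decisive learners cannot.

More generally, we decide the question for every conjunction of the nine restrictions under five modes of data access. Two restrictions may each allow for consistency while their conjunction does not. For decisive full-information learners we show that omitting a single datum always suffices. Finally, we answer another question of Kötzing, Schirneck and Seidel by giving a semantic, delayable restriction under which full-information learners cannot be made strongly locking.

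**Keywords:** behaviorally correct learning, consistency, decisive learning, language identification in the limit, normal form

## 1. Introduction

In the model of Gold (1967), a learner reads an enumeration of an unknown language and proposes a program after each datum. *Explanatory* (**Ex**) learning asks it to settle on one correct program. *Behaviorally correct* (**Bc**) learning asks only that almost all of its programs be correct (Case and Lynes, 1982; Osherson and Weinstein, 1982).

A learner is *consistent* if its conjectures contain the data on which they are based (Angluin, 1980). This requirement weakens **Ex**-learners (Bārzdiņš, 1977). A **Bc**-learner can meet it by adding the data to each conjecture, but doing so may destroy other properties. For example, a *decisive* learner never returns to a language it has abandoned, and two different conjectures may become equal once the data are added.

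Kötzing, Schirneck and Seidel (2017, Theorem 8) showed that consistency is nevertheless compatible with each of six semantic restrictions. They asked for corresponding results on cautious, decisive and non-U-shaped learning, and for a proof covering many restrictions at once. Doskoč and Kötzing (2020) solved the cautious case. Together with their later work (Doskoč and Kötzing, 2022), this also covers set-driven learning in the absence of monotonicity and strong monotonicity. To our knowledge, the general decisive and non-U-shaped cases have remained open.

Related questions have been studied in other settings. Carlucci et al. (2006) showed that consistent **Ex**-learners can be made decisive. Mohrin (2022) considered consistent **Bc**-learning from informants, and Kapur (1994) considered conjunctions of monotonicity constraints.

Sections 2 and 3 contain our notation and the results we import. In Section 4 we prove the main theorem, which classifies all conjunctions of the nine restrictions. Consistency costs learning power in exactly two situations. The first is decisive learning by learners that know more than the set of data. The second is monotone learning combined with at least one further restriction, unless strong monotonicity is among them.

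In Section 5 we show that a decisive full-information learner never has to omit anything but the first datum of the text. In Section 6 we turn to strongly locking learners. Kötzing et al. (2017, Theorem 5) obtained this normal form for partially set-driven learners under a large family of restrictions, and asked whether it extends to full information. We show that it does not. Section 7 lists open problems, and two proofs are deferred to the appendix.

## 2. Language Learning in the Limit

We use the notation of Kötzing et al. (2017). The symbol $\subset$ denotes proper inclusion. A *language* is a computably enumerable (c.e.) subset of $\mathbb N$. The $e$-th language is $W_e$, and $W_e^s$ is the finite part of it enumerated within $s$ steps.

The *content* of a sequence is the set of its entries other than the pause symbol $\#$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. We write $\mathrm{Seq}(L)$ for the finite sequences over $L\cup\{\#\}$, use $\sqsubseteq$ for the prefix relation, and denote concatenation by juxtaposition. Every member of $\mathrm{Seq}(L)$ begins some text for $L$.

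A *learner* is a partial computable function. An *interaction operator* specifies its input at position $n$ of a text $T$:

- A full-information learner (**G**) receives $T[n]$.
- A partially set-driven learner (**Psd**) receives $(\mathrm{content}(T[n]),n)$.
- A set-driven learner (**Sd**) receives $\mathrm{content}(T[n])$.
- An iterative learner (**It**) receives its previous hypothesis and the latest entry.
- A confluently iterative learner (**CflIt**) is both iterative and set-driven.

For each operator, $h(\sigma)$ denotes the output of $h$ after reading $\sigma$.

A *learning restriction* is a predicate on a total sequence $p$ of hypotheses and a text $T$. Put $P_i=W_{p(i)}$, $D_i=\mathrm{content}(T[i])$ and $L=\mathrm{content}(T)$. The restriction **Bc** requires $P_i=L$ for almost all $i$, and **Ex** requires in addition that $p$ be eventually constant. The restrictions below require the stated condition for all $i\le j\le k$.

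| Restriction | Name | Condition |
|---|---|---|
| **Cons** | consistent | $D_i\subseteq P_i$ |
| **SMon** | strongly monotone | $P_i\subseteq P_j$ |
| **Mon** | monotone | $P_i\cap L\subseteq P_j$ |
| **Dec** | decisive | $P_i=P_k\Rightarrow P_j=P_i$ |
| **NU** | non-U-shaped | $P_i=P_k=L\Rightarrow P_j=L$ |
| **Caut** | cautious | $\neg(P_j\subset P_i)$ |
| $\mathbf{Caut_{Tar}}$ | target cautious | $\neg(L\subset P_i)$ |
| **WMon** | weakly monotone | $D_j\subseteq P_i\Rightarrow P_i\subseteq P_j$ |
| **SemConv** | semantically conservative | $D_j\subseteq P_i\Rightarrow P_i=P_j$ |
| **SemWb** | semantically witness-based | $P_i\ne P_j\Rightarrow (D_k\cap P_k)\setminus P_i\neq\emptyset$ |

Conjunction is written by juxtaposition, and **T** is the empty conjunction. A learner $\mathbf{Txt}\beta\delta$*-learns* a class $\mathcal L$ if, under the operator $\beta$, it satisfies $\delta$ on all texts for members of $\mathcal L$. The collection of classes so learnable is $[\mathbf{Txt}\beta\delta]$. The prefix $\tau(\mathbf{Cons})$ demands consistency on all texts, including those for languages outside the class.

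## 3. Semantic Learning

A restriction is *semantic* if it depends on the hypotheses only through the languages they describe. All restrictions above except **Ex** are semantic. For semantic restrictions, **It** is equivalent to **G** and **CflIt** is equivalent to **Sd** (Kötzing et al., 2017, Theorem 3). It therefore suffices to treat **G**, **Psd** and **Sd**.

By the S-m-n Theorem, we may define a total learner by describing how its conjectures are enumerated. In particular, we fix a uniformly computable list $g_0,g_1,\dots$ of total **G**-learners such that $W_{g_e(\sigma)}$ is the language conjectured on $\sigma$ by the $e$-th partial computable function, or $\emptyset$ if that function diverges. For semantic restrictions, a diagonalization only has to defeat these learners.

We group the restrictions as follows:
$$\mathcal C=\{\mathbf{Caut},\mathbf{Caut_{Tar}},\mathbf{WMon},\mathbf{SemConv},\mathbf{SemWb}\},\qquad \Delta=\mathcal C\cup\{\mathbf{SMon},\mathbf{Mon},\mathbf{Dec},\mathbf{NU}\}.$$
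Clearly **SMon** implies **Mon**, and **Dec** implies **NU**. We use the following published results.

**Theorem 1** (Kötzing et al., 2017, Section 3.1, Theorems 8 and 13, Lemma 11)

(i) *If $\delta\in\mathcal C$, then $\delta\mathbf{Bc}$ implies $\mathbf{Caut_{Tar}}$.*

(ii) *$\mathbf{ConsSemConvBc}$ implies $\mathbf{Dec}$ and every member of $\mathcal C$.*

(iii) *For every $\beta$ and every $\delta\in\{\mathbf T,\mathbf{Mon},\mathbf{SemConv}\}$, we have $[\tau(\mathbf{Cons})\mathbf{Txt}\beta\delta\mathbf{Bc}]=[\mathbf{Txt}\beta\delta\mathbf{Bc}]$.*

**Theorem 2** (Doskoč and Kötzing, 2020, 2022)
$$[\mathbf{TxtGCaut_{Tar}Bc}]=[\mathbf{TxtSdBc}]=[\mathbf{TxtSdCautBc}]=[\mathbf{TxtSdSemConvBc}].$$

The first two equalities are from the earlier paper and the last is from the later one.

## 4. Consistency

Our main theorem gives the exact range of the normal form.

**Theorem 3** *Let $S\subseteq\Delta$, let $\delta$ be the conjunction of $S$, and let $\beta$ be an interaction operator. Then*
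$$[\tau(\mathbf{Cons})\mathbf{Txt}\beta\delta\mathbf{Bc}]=[\mathbf{Txt}\beta\delta\mathbf{Bc}]$$
*holds except in the following two cases.*

(A) *$\mathbf{Mon}\in S$, $\mathbf{SMon}\notin S$ and $|S|\ge2$.*

(B) *$S$ is $\{\mathbf{Dec}\}$ or $\{\mathbf{Dec},\mathbf{NU}\}$, and $\beta\in\{\mathbf G,\mathbf{It},\mathbf{Psd}\}$.*

*In both cases we even have $[\mathbf{Txt}\beta\delta\mathbf{Bc}]\setminus[\mathbf{TxtGCons}\delta\mathbf{Bc}]\ne\emptyset$.*

Thus, in the exceptional cases, it does not help to give the consistent learner full information and to require consistency only on the class. The theorem follows from Lemmas 4 through 8, whose proofs do not use Theorems 1 and 2.

### 4.1. Consistent Learners

We start with non-U-shaped learning. One-one sequences, and testing consistency while a conjecture is being enumerated, are tools of Kötzing et al. (2017). Their replacement of an inconsistent conjecture by the data set can create a U-shape, because the data set may be the target. We arrange that a learner which has fallen back to the data set stays there until a new datum arrives.

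**Lemma 4** *For $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, we have $[\tau(\mathbf{Cons})\mathbf{Txt}\beta\mathbf{NUBc}]=[\mathbf{Txt}\beta\mathbf{NUBc}]$.*

**Proof** Let $h$ be a total learner that $\mathbf{Txt}\beta\mathbf{NUBc}$-learns $\mathcal L$. Write $\hat\sigma$ for $\sigma$ with all pauses and repetitions deleted. Call $\sigma$ *open* if
$$\mathrm{content}(\sigma)\subset W_{h(\hat\sigma\#^j)}\quad\text{for all } j\le|\sigma|.$$
Define
$$W_{g(\sigma)}=\begin{cases}W_{h(\hat\sigma)},&\text{if $\sigma$ is open;}\\ \mathrm{content}(\sigma),&\text{otherwise.}\end{cases}$$
Being open is a c.e. property. Hence this set can be enumerated by listing $\mathrm{content}(\sigma)$ and adding $W_{h(\hat\sigma)}$ once $\sigma$ is found to be open.

The learner $g$ is consistent on all texts. If $h$ is partially set-driven and $D=\mathrm{content}(\sigma)$, then $h(\hat\sigma\#^j)=h(D,|D|+j)$, so the construction uses only $D$ and $|\sigma|$. If $h$ is set-driven, it uses only $D$. Thus $g$ is a $\beta$-learner.

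Fix $L\in\mathcal L$. We first show the following.

$(*)$ If $\sigma\sqsubseteq\rho\in\mathrm{Seq}(L)$ and $W_{h(\hat\sigma)}=L$, then $W_{g(\rho)}=L$.

By **NU** and **Bc**, the learner $h$ conjectures $L$ on every extension of $\hat\sigma$ in $\mathrm{Seq}(L)$, in particular on every $\hat\rho\#^j$. If $\mathrm{content}(\rho)\ne L$, then $\rho$ is open and $g$ conjectures $L$. Otherwise $\rho$ is not open, and $g$ conjectures $\mathrm{content}(\rho)=L$. This proves $(*)$.

Let $T$ be a text for $L$. If $L$ is infinite, deleting pauses and repetitions from $T$ leaves a text for $L$. Since $h$ is correct on some prefix of that text, $(*)$ shows that $g$ converges on $T$. If $L$ is finite, then all sufficiently long $\sigma\sqsubset T$ have the same $\hat\sigma$, with content $L$. For some $j$ we have $W_{h(\hat\sigma\#^j)}=L$. So almost no prefix of $T$ is open, and $g$ again converges to $L$.

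Finally, suppose $W_{g(T[i])}=L$. If $T[i]$ is open, then all later conjectures are correct by $(*)$. Otherwise $\mathrm{content}(T[i])=L$. Longer prefixes then have the same one-one sequence and are not open either, so $g$ keeps conjecturing $L$. ■

Strongly monotone **Bc**-learners can be made set-driven by uniting conjectures (Kötzing and Schirneck, 2016). Iterating this idea yields all other restrictions at once. The proof is in the appendix.

**Lemma 5** $[\mathbf{TxtGSMonBc}]\subseteq[\tau(\mathbf{Cons})\mathbf{TxtSdSMonSemConvBc}]$.

### 4.2. Decisive Learners

Forcing a learner to abandon a conjecture and later resume it is the strategy behind the separations of Fulk, Jain and Osherson (1994) and Baliga et al. (2008). Here the class must remain decisively learnable, so it is consistency that has to force the return. Our own learner uses the position in the text as a clock, in the manner of Schäfer-Richter (1984).

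**Lemma 6** $[\mathbf{TxtPsdDecBc}]\setminus[\mathbf{TxtGConsDecBc}]\ne\emptyset$.

**Proof** For each $e$ we define a class $\mathcal L_e$ of nonempty subsets of the column $\{\langle e,i\rangle\mid i\in\mathbb N\}$, and we let $\mathcal L=\bigcup_e\mathcal L_e$. Write $g=g_e$ and $m=\langle e,0\rangle$.

*The construction.* We maintain a finite set $A$, a finite set of *banned* numbers disjoint from $A$, and a sequence $\rho\in\mathrm{Seq}(A)$. Initially $A=\{\langle e,1\rangle\}$, $\rho=(\langle e,1\rangle)$, and only $m$ is banned. Every stage is *growing* or *frozen*, and stage $0$ is growing.

- In a growing stage $s$, add to $A$ the least element of the column that is neither in $A$ nor banned. Then look for $\sigma\sqsupseteq\rho$ in $\mathrm{Seq}(A)$ with $|\sigma|\le s$ and $W^s_{g(\sigma)}\not\subseteq\mathrm{content}(\sigma)$. If there is one, the next stage is frozen. Otherwise it is growing.
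- In a frozen stage $s$, look for $\tau\sqsupseteq\rho$ in $\mathrm{Seq}(A)$ with $|\tau|\le s$ and a number $z\in W^s_{g(\tau)}\setminus A$. If there are such, ban $z$, replace $\rho$ by $\tau$ followed by a listing of $A$, and let the next stage be growing. Otherwise it is frozen.

Let $A^t$ be the value of $A$ at the start of stage $t$, and let $A_e=\bigcup_tA^t$. This set contains no banned number. It is infinite exactly if infinitely many stages are growing. Put
$$\mathcal L_e=\begin{cases}\{A_e\},&\text{if $A_e$ is infinite;}\\ \{D\mid\emptyset\ne D\subset A_e\}\cup\{A_e\cup\{m\}\},&\text{otherwise.}\end{cases}$$

*A decisive learner.* Let $W_{h(\emptyset,t)}=\mathbb N$. For $D\neq\emptyset$, let $e$ be the column of $\min D$. If $m\in D$, let $W_{h(D,t)}=D$. Otherwise the program $h(D,t)$ does two things. It enumerates $D$ if $D\ne A^t$, and it enumerates $A_e$ if it ever finds a growing stage $s\ge t$.

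Consider a text for a member of $\mathcal L_e$. If $A_e$ is infinite, then $h$ conjectures $A_e$ from the first datum on. Otherwise let $s$ be the last growing stage, so that $A^t=A_e$ for $t>s$. The inputs $(D,t)$ pass through the following phases in order, possibly skipping some.

| Phase | Conjecture |
|---|---|
| $D=\emptyset$ | $\mathbb N$ |
| $\emptyset\ne D\subseteq A_e$ and $t\le s$ | $A_e$ |
| $\emptyset\ne D\subset A_e$ and $t>s$ | $D$ |
| $D=A_e$ and $t>s$ | $\emptyset$ |
| $m\in D$ | $D$ |

Different phases have different conjectures, and within a phase the conjectures never shrink. So $h$ is decisive. The run ends in the third or the fifth phase and converges to the target.

*No consistent decisive learner.* Suppose that $g=g_e$ is a $\mathbf{TxtGConsDecBc}$-learner for $\mathcal L$.

*Case 1: Both kinds of stages occur infinitely often.* The values of $\rho$ converge to a text for $A_e$. The sequences $\tau$ found in frozen stages are arbitrarily long prefixes of this text. On each of them the conjecture of $g$ contains a banned number, so $g$ does not learn $A_e\in\mathcal L$.

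*Case 2: Almost all stages are growing.* For the final $\rho$, every $\sigma\sqsupseteq\rho$ in $\mathrm{Seq}(A_e)$ satisfies $W_{g(\sigma)}\subseteq\mathrm{content}(\sigma)$. So $g$ does not learn the infinite language $A_e\in\mathcal L$.

*Case 3: Almost all stages are frozen.* For the final $\rho$, we have
$$\mathrm{content}(\tau)\subseteq W_{g(\tau)}\subseteq A_e\quad\text{for all }\tau\sqsupseteq\rho\text{ in }\mathrm{Seq}(A_e).\tag{1}$$
The first inclusion is consistency on texts for $A_e\cup\{m\}$. The second holds because the construction stays frozen.

Take the sequence $\sigma$ found in the last growing stage, and put $D=\mathrm{content}(\sigma)$ and $X=W_{g(\sigma)}$. By (1) and the choice of $\sigma$, we have $\emptyset\ne D\subset X\subseteq A_e$. Hence $D\in\mathcal L$, and $W_{g(\sigma\#^k)}=D$ for some $k$. Let $\tau$ be $\sigma\#^k$ followed by a listing of $X$.

If $X\subset A_e$, then $X\in\mathcal L$, so $g$ conjectures $X$ on some $\tau\#^\ell$. If $X=A_e$, then $g$ conjectures $X$ on $\tau$ by (1). Either way, $g$ conjectures $X$, then $D$, then $X$ along a sequence in $\mathrm{Seq}(A_e)$. This violates **Dec** on a text for $A_e\cup\{m\}$. ■

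### 4.3. Monotone Learners

A monotone learner must retain every conjectured element that may still belong to the target. Consistency adds the data to these elements, and the union can conflict with a second restriction. The first example is a variant of the standard class separating **Mon** from **SMon** (see Kötzing and Palenta, 2016).

**Lemma 7** $[\mathbf{TxtSdMonSemWbEx}]\setminus[\mathbf{TxtGConsMonCaut_{Tar}Bc}]\ne\emptyset$.

**Proof** Let $\mathcal L$ consist of $2\mathbb N$ and the sets
$$L_{n,i}=\{0,2,\dots,2n\}\cup\{2n+1,\,2n+2i\}\qquad(n\in\mathbb N,\ i\in\{1,2\}).$$
On input $D$, conjecture $L_{n,i}$ if $\{2n+1,2n+2i\}\subseteq D\subseteq L_{n,i}$, and conjecture $2\mathbb N$ if there is no such pair $(n,i)$. On texts for members of $\mathcal L$ there is at most one mind change. It leads to the target and is witnessed by $2n+1$, so **Mon**, **SemWb** and **Ex** hold.

Let $g$ be a consistent monotone **Bc**-learner for $\mathcal L$. It conjectures $2\mathbb N$ on some sequence $(0,2,\dots,2n)$. Appending $2n+1$ gives a sequence that begins texts for both $L_{n,1}$ and $L_{n,2}$. By **Mon** and **Cons**, the next conjecture contains $L_{n,1}\cup L_{n,2}$. So $g$ is not target cautious. ■

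For the second example we force the retained elements and the data to form exactly the target, at a moment when the learner is already committed to a later error.

**Lemma 8** $[\mathbf{TxtSdMonDecEx}]\setminus[\mathbf{TxtGConsMonNUBc}]\ne\emptyset$.

**Proof** Fix distinct, effectively decodable numbers $b_j$, $a_{q,j}$, $d_q$, $c_{q,0}$, $c_{q,1}$ for $q,j\in\mathbb N$. Call the numbers $b_j$ and $a_{q,j}$ *ordinary*. We identify the indices $q$ effectively with the pairs $(e,\sigma)$, where $\sigma$ is a finite sequence of ordinary numbers and pauses. For $q=(e,\sigma)$ put
$$C_q=\mathrm{content}(\sigma),\qquad A_q=\{a_{q,j}\mid j\in\mathbb N\},\qquad U_q=C_q\cup A_q\cup\{d_q\}.$$
These sets are uniformly decidable, and $d_q$ is the only element of $U_q$ that is not ordinary.

*The construction.* For each $q=(e,\sigma)$, search for $\tau\in\mathrm{Seq}(A_q)$ and $y\in A_q\setminus\mathrm{content}(\tau)$ with $y\in W_{g_e(\sigma d_q\tau)}$. Let $Q$ be the c.e. set of indices for which the search succeeds, and let $(\tau_q,y_q)$ be the first pair found. Define
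$$Z=\{b_j\mid j\in\mathbb N\}\cup\bigcup_{q\in Q}\mathrm{content}(\tau_q),\qquad Y_q=\begin{cases}U_q\cup Z,&\text{if }q\in Q;\\U_q,&\text{otherwise.}\end{cases}$$
These sets are uniformly c.e. Note that $Z$ meets $A_q$ only if $q\in Q$, and that $y_q\in Y_q\setminus Z$ for $q\in Q$.

Call $q$ *good* if $q\in Q$ and $C_q\subseteq Z$. The class $\mathcal L$ consists of

(a) $Z$;

(b) $U_q$, for $q\notin Q$;

(c) $Z\cup\{d_q\}$, for good $q$;

(d) $C_q\cup\{d_q,c_{q,j},z\}$, for good $q$, $j\in\{0,1\}$ and $z\notin Z$. Here $z=d_q$ is allowed.

*A monotone decisive learner.* Let $E(D)=\{d_r\in D\mid D\not\subseteq U_r\}$. On input $D$, the learner $h$ uses the first applicable rule.

1. If, for some $q$, the set $D$ contains $d_q$ and at least one of $c_{q,0},c_{q,1}$, conjecture $C_q\cup D$ for the least such $q$.
2. If $d_r\in D\subseteq U_r$ and $D\not\subseteq C_r\cup\{d_r\}$ for some $r$, conjecture $Y_r$. Such an $r$ is unique.
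3. Conjecture $Z\cup E(D)$.

The programs are chosen to depend only on $C_q\cup D$, on $r$, and on $E(D)$, respectively.

The set $E(D)$ grows with $D$, and Rule 1 stays applicable once it applies. When Rule 2 applies with index $r$, we have $E(D)=\emptyset$. The rule then remains in use until $D$ leaves $U_r$. From that point on $d_r\in E(D)$, and Rule 2 never applies again. So every run passes through four phases in order, possibly skipping some:

- (I) the conjecture $Z$;
- (II) one conjecture $Y_r$;
- (III) conjectures $Z\cup E(D)$ with $E(D)\ne\emptyset$;
- (IV) conjectures by Rule 1.

For a target of type (a), the run stays in phase I. For type (b), it moves from $Z$ to $Y_q=U_q$ and stays there. For type (c), it starts with $Z$, possibly visits $Y_q\supset Z\cup\{d_q\}$, and ends with $Z\cup\{d_q\}$. It reaches this last conjecture because $U_q$ contains only finitely many $b_j$. All these runs satisfy **Mon**, **Dec** and **Ex**.

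Now let $L=C_q\cup\{d_q,c_{q,j},z\}$ be of type (d). Rule 1 can apply only with the index $q$, since another index would require two further non-ordinary elements. Hence $h$ converges to one program for $L$. As $L\cap Z=C_q$, the conjectures of phases I, III and IV meet $L$ in $C_q$, $C_q\cup E(D)$ and $C_q\cup D$, respectively. These intersections never shrink. If phase II occurs, with index $r$, there are two cases.

- If $r=q$, then $z\in D\cap A_q$ and $Y_q\cap L=L\setminus\{c_{q,j}\}$. The phase ends when $c_{q,j}$ appears, and the next conjecture is $L$.
- If $r\ne q$, then $z=d_r$. Moreover, $D$ contains an element of $A_r$, which must lie in $C_q\subseteq Z$. So $r\in Q$ and $Y_r\cap L=C_q\cup\{d_r\}$. All later conjectures contain this set.

This proves **Mon**. For **Dec**, note that conjectures never shrink within a phase, so it suffices to tell the phases apart. Only phase IV has finite conjectures. Only phase I has a conjecture consisting of ordinary numbers. In both cases above $r\in Q$, so $y_r$ distinguishes phase II from phase III.

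*No consistent monotone non-U-shaped learner.* Suppose that $g=g_e$ is a $\mathbf{TxtGConsMonNUBc}$-learner for $\mathcal L$. Choose $\sigma\in\mathrm{Seq}(Z)$ with $W_{g(\sigma)}=Z$, and let $q=(e,\sigma)$. If $q\notin Q$, then $g$ learns $U_q$ from the text $\sigma d_qa_{q,0}a_{q,1}\dots$, and the search for $q$ succeeds after all. So $q\in Q$, and $q$ is good.

Put $X=Z\cup\{d_q\}\in\mathcal L$ and $V=W_{g(\sigma d_q)}$. By **Mon** and **Cons** on texts for $X$, we have $X\subseteq V$.

Suppose there is $z\in V\setminus X$. Choose $j$ with $c_{q,j}\ne z$, and let $F=C_q\cup\{d_q,c_{q,j}\}$. Both $F$ and $F\cup\{z\}$ are of type (d), and $z\notin F$. For some $k$, the learner conjectures $F$ on $\sigma d_qc_{q,j}\#^k$. It has then dropped $z$ on a prefix of a text for $F\cup\{z\}$, contradicting **Mon**.

Thus $V=X$. But $\sigma d_q\tau_q\in\mathrm{Seq}(X)$, and the conjecture on this sequence contains $y_q\notin X$. On a text for $X$ with this prefix, $g$ abandons the correct conjecture and must later return to it. This contradicts **NU**. ■

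### 4.4. The Classification

**Proof of Theorem 3** We may assume $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$. An **Sd**-learner can be simulated by a **Psd**-learner, and the latter by a **G**-learner.

*Case 1: $\mathbf{SMon}\in S$.* By Theorem 1(ii), the learner from Lemma 5 satisfies all of $\Delta$ on the class. So equality holds.

*Case 2: $\mathbf{SMon}\notin S$ and $\mathbf{Mon}\in S$.* For $S=\{\mathbf{Mon}\}$, equality is Theorem 1(iii).

If $S$ meets $\mathcal C$, then $\delta\mathbf{Bc}$ implies $\mathbf{MonCaut_{Tar}}$. The learner of Lemma 7 changes its mind at most once, to the target and after its first conjecture has been refuted. It therefore satisfies every member of $\Delta\setminus\{\mathbf{SMon}\}$, and the class of that lemma gives the separation.

For the remaining sets $S$, the restriction $\delta$ follows from $\mathbf{MonDec}$ and implies $\mathbf{MonNU}$. Lemma 8 gives the separation.

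*Case 3: $\mathbf{SMon},\mathbf{Mon}\notin S$.* Suppose that $S$ meets $\mathcal C$ or that $\beta=\mathbf{Sd}$. Theorems 1 and 2 give
$$[\mathbf{Txt}\beta\delta\mathbf{Bc}]\subseteq[\mathbf{TxtSdBc}]=[\tau(\mathbf{Cons})\mathbf{TxtSdSemConvBc}]\subseteq[\tau(\mathbf{Cons})\mathbf{Txt}\beta\delta\mathbf{Bc}].$$
Otherwise $\beta\in\{\mathbf G,\mathbf{Psd}\}$, and $\delta$ is **T**, **NU** or **Dec**. Theorem 1(iii) and Lemma 4 give equality for the first two. Lemma 6 gives the separation for the third. ■

**Corollary 9** *For every interaction operator, both $\mathbf{Mon}$ and $\mathbf{NU}$ allow for consistent $\mathbf{Bc}$-learning, but their conjunction does not.*

## 5. Almost Consistent Learners

Lemma 6 raises the question of how much of the data a decisive learner may have to omit. With full information, the smallest positive amount is enough.

**Theorem 10** *Every class in $[\mathbf{TxtGDecBc}]$ is so learnable by a total learner $g$ such that, for every $\sigma$, the set $W_{g(\sigma)}$ contains all of $\mathrm{content}(\sigma)$ except possibly the first datum of $\sigma$.*

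The new learner copies only consistent conjectures of the old one. While it waits for such a conjecture, it proposes the data without the first datum. The missing datum ensures that a waiting conjecture never equals a copied one. The details are in the appendix.

## 6. Strongly Locking Learners

A sequence $\sigma\in\mathrm{Seq}(L)$ is a **Bc**-*locking sequence* for $h$ on $L$ if $h$ conjectures $L$ on all $\rho\sqsupseteq\sigma$ in $\mathrm{Seq}(L)$. The learner is *strongly* **Bc**-*locking* on $L$ if every text for $L$ has such a prefix.

A restriction $\delta$ is *delayable* if $\delta(p,T)$ implies $\delta(p\circ r,T')$ whenever $T$ and $T'$ have the same content, $r$ is non-decreasing and unbounded, and $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$.

Under every delayable restriction, strong locking can be assumed for full-information **Ex**-learners (Kötzing and Palenta, 2016). Kötzing et al. (2017, Theorem 5) proved the analogue for partially set-driven **Bc**-learners, for a family of restrictions that includes the delayable ones. They left the full-information case open. Doskoč and Kötzing (2022) obtained it for monotone learners, but it fails in general.

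**Theorem 11** *There are a semantic, delayable restriction $\delta$ and a class $\mathcal L\in[\tau(\mathbf{Cons})\mathbf{TxtG}\delta\mathbf{Bc}]$ such that no $\mathbf{TxtG}\delta\mathbf{Bc}$-learner for $\mathcal L$ is strongly $\mathbf{Bc}$-locking on all members of $\mathcal L$.*

**Proof** Again $\mathcal L=\bigcup_e\mathcal L_e$, where $\mathcal L_e$ uses column $e$. Write $g=g_e$, and name the elements of this column $x$ and $u_n,v_n,a_n$ for $n\in\mathbb N$. Put
$$R_n=\{u_j,v_j\mid j<n\}\cup\{a_j\mid j<n-1\},\qquad N_n=\{u_n,v_n,v_{n+1}\}.$$

*The construction.* Round $n$ starts with a sequence $\tau_n$ of content $R_n$, where $\tau_0$ is empty. It has two steps.

1. Search for $k$ such that $\lambda_n=\tau_nu_n\#^k$ and $\mu_n=\tau_nv_n\#^k$ satisfy $u_n\in W_{g(\lambda_n)}$ and $v_n\in W_{g(\mu_n)}$.
2. Wait until $x\in W_{g(\lambda_n)}$ and $a_n\in W_{g(\mu_n)}$. Then start the next round with $\tau_{n+1}=\mu_nu_na_{n-1}$, omitting the last entry if $n=0$.

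Let $R$ be the union of the sets $R_n$ over all rounds that start. It is c.e. uniformly in $e$. We define $\mathcal L_e$ according to the outcome.

- If every round ends, let $\mathcal L_e=\{R\}$.
- If round $n$ stays in Step 1, let $\mathcal L_e=\{R_n\cup\{u_n\},R_n\cup\{v_n\}\}$.
- If round $n$ stays in Step 2, let $\mathcal L_e=\{R_n\cup N_n\}$, and call this language *critical*.

*The restriction.* The predicate $\delta(p,T)$ constrains only texts for critical languages. For a text for a critical $R_n\cup N_n$, it requires the following for all $j$.

(i) $W_{p(j)}\cap N_n\subseteq\mathrm{content}(T[j])$.

(ii) Suppose that $n=0$, or that $a_{n-1}\in W_{p(i)}$ for some $i\le j$. Then $W_{p(j)}\cap N_n=\{u_n\}$ implies $x\in W_{p(j)}$, and $W_{p(j)}\cap N_n=\{v_n\}$ implies $a_n\in W_{p(j)}$.

This restriction is semantic. It is delayable because the condition on contents preserves (i) and the monotonicity of $r$ preserves (ii).

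*A learner.* We say that $u_n$ and $v_n$ have *level* $n$. A *record* of a sequence is an entry that has a level greater than all levels occurring before it. On empty content, $h$ conjectures $\emptyset$. On any other $\sigma$, it works in the column of the first datum and enumerates $\mathrm{content}(\sigma)\cup R$.

It enumerates one more element if $\sigma$ has a record, all records before the last are of the form $v_j$, and Step 1 succeeds in round $n$, where $n$ is the level of the last record. This element is $x$ if the last record is $u_n$, and $a_n$ if it is $v_n$.

The learner is consistent on all texts. If every round ends, then $R$ is the whole column except $x$, and a text for $R$ has infinitely many records. The element $x$ is conjectured only between the first record of the form $u_n$ and the next record, so $h$ learns $R$. If some round does not end, then the target is finite and contains $R$. Once all of it has appeared, the last record has a level for which Step 1 never succeeds, so $h$ is correct.

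Now let $T$ be a text for a critical $R_n\cup N_n$. We have $W_{h(T[j])}\cap N_n=\mathrm{content}(T[j])\cap N_n$, which gives (i). For (ii), suppose this intersection is $\{w\}$ with $w\in\{u_n,v_n\}$. If $n=0$, then $w$ is the only record of $T[j]$.

If $n>0$, the premise gives $i\le j$ with $a_{n-1}\in W_{h(T[i])}$. As $a_{n-1}\notin R_n\cup N_n$, it was added as the extra element. So all records of $T[i]$ are of the form $v_\ell$, the last being $v_{n-1}$, and $w$ is the only further record of $T[j]$. In both cases $h$ adds the required element, because Step 1 of round $n$ succeeds.

*No strongly locking learner.* Let $g=g_e$ be a $\mathbf{TxtG}\delta\mathbf{Bc}$-learner for $\mathcal L$. No round $n$ stays in Step 1. Otherwise $g$ would learn both $R_n\cup\{u_n\}$ and $R_n\cup\{v_n\}$, and every sufficiently large $k$ would succeed.

Suppose that round $n$ stays in Step 2. Then $\lambda_n$ and $\mu_n$ begin texts for the critical language. By Step 1 and (i), the conjectures on them meet $N_n$ in $\{u_n\}$ and $\{v_n\}$, respectively. If $n>0$, then both sequences extend $\mu_{n-1}$, on which the conjecture contains $a_{n-1}$. So (ii) applies and Step 2 ends, a contradiction.

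Hence every round ends, and the sequences $\tau_n$ converge to a text for $R\in\mathcal L$. Each $\tau_n$ has the extension $\lambda_n\in\mathrm{Seq}(R)$, on which the conjecture contains $x\notin R$. No prefix of this text is a **Bc**-locking sequence. ■

## 7. Conclusion and Future Work

We have decided, for every conjunction of the nine restrictions and each of the five interaction operators, whether **Bc**-learners can be assumed consistent. The answer also limits what a unifying proof of this normal form can achieve. It cannot cover all semantic, delayable restrictions, since **Dec** is one of them. By Corollary 9, no sufficient condition that is closed under conjunction can cover both **Mon** and **NU**.

Two questions remain open. We do not know whether the class in Lemma 6 can be chosen decisively **Ex**-learnable. We also do not know whether a bound on the number of omitted data, as in Theorem 10, exists for partially set-driven decisive learners or for the conjunctions in case (A).

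## Appendix A. Omitted Proofs

### A.1. Proofs of Section 4

**Proof of Lemma 5** Let $h$ be a total $\mathbf{TxtGSMonBc}$-learner for $\mathcal L$. For finite $D$, let $W_{g(D)}$ be the least set $X\supseteq D$ such that $W_{h(\sigma)}\subseteq X$ for all $\sigma\in\mathrm{Seq}(X)$. Iterating this closure rule enumerates $X$ uniformly in $D$.

The learner $g$ is consistent and strongly monotone on all texts. If $D\subseteq D'\subseteq W_{g(D)}$, then $D$ and $D'$ have the same closure, which gives **SemConv**.

Every $L\in\mathcal L$ is closed under the rule, because $h$ learns $L$ strongly monotonically. On a text $T$ for $L$ we therefore have
$$W_{h(T[n])}\subseteq W_{g(\mathrm{content}(T[n]))}\subseteq L.$$
The left-hand side equals $L$ for almost all $n$, so $g$ learns $L$. ■

### A.2. Proofs of Section 5

**Proof of Theorem 10** Let $h$ be a total $\mathbf{TxtGDecBc}$-learner for $\mathcal L$. The set $K=\{\sigma\mid\mathrm{content}(\sigma)\subseteq W_{h(\sigma)}\}$ is c.e. Fix a computable increasing approximation $(K^s)_{s\in\mathbb N}$ of it.

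Let $\sigma$ have content $D\neq\emptyset$ and first datum $d$. Its *candidates* are its prefixes with content $D$. Search for the least $s\ge|\sigma|$ such that $K^s$ contains a candidate. If there is one, call it $s(\sigma)$, and let $f(\sigma)$ be the longest candidate in $K^{s(\sigma)}$. Put
$$W_{g(\sigma)}=\begin{cases}W_{h(f(\sigma))},&\text{if $f(\sigma)$ is defined;}\\D\setminus\{d\},&\text{otherwise.}\end{cases}$$
The first set contains $D$, so these sets are uniformly c.e. and omit no datum other than $d$. On empty content, $g$ conjectures $\emptyset$.

*Claim.* Let $\sigma\sqsubseteq\rho$, and let $f(\sigma)$ be defined. If $\sigma$ and $\rho$ have the same content, then $f(\rho)$ is defined. Whenever $f(\rho)$ is defined, $f(\sigma)\sqsubseteq f(\rho)$.

The first statement holds because $f(\sigma)$ is then a candidate of $\rho$. The second is immediate if $f(\rho)$ is longer than $\sigma$. Otherwise the contents agree, and $f(\rho)$ is a candidate of $\sigma$ in $K^{s(\rho)}$. Since $s(\rho)\ge|\sigma|$, we get $s(\sigma)\le s(\rho)$. So $f(\sigma)$ is a candidate of $\rho$ in $K^{s(\rho)}$, and the claim follows.

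Let $T$ be a text for $L\in\mathcal L$. The case $L=\emptyset$ is trivial, so let $d$ be the first datum of $T$.

*Convergence.* Choose $n_0$ such that $h$ is correct from position $n_0$ on. Then $T[n]\in K$ for all $n\ge n_0$. If $L$ is infinite, then for large $n$ all candidates of $T[n]$ extend $T[n_0]$. If $L$ is finite, we may assume $\mathrm{content}(T[n_0])=L$, and then $T[n_0]$ is a candidate of $T[n]$ lying in $K^n$ for large $n$. In both cases $f(T[n])$ is defined and extends $T[n_0]$ for almost all $n$. So $g$ converges to $L$.

*Decisiveness.* We show that the positions at which $g$ conjectures a given set $X$ form an interval.

Suppose first that $d\notin X$. Among positions with nonempty content, $X$ is conjectured exactly where the content is $X\cup\{d\}$ and $f$ is undefined. By the claim, these positions form an initial part of those with content $X\cup\{d\}$. If $X=\emptyset$, we must add the positions with empty content, which directly precede those with content $\{d\}$. In either case we obtain an interval.

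Now suppose that $d\in X$ and that $g$ conjectures $X$ at positions $i<k$. Then $f(T[i])$ and $f(T[k])$ are defined, $f(T[i])\sqsubseteq f(T[k])$, and $\mathrm{content}(T[k])\subseteq X$. Since $h$ is decisive, it conjectures $X$ on all prefixes of $T$ from $f(T[i])$ to $f(T[k])$.

Let $i<j<k$. If $T[j]$ has the same content as $T[i]$, then $f(T[j])$ is defined by the claim. Otherwise the shortest candidate of $T[j]$ lies between $f(T[i])$ and $f(T[k])$. There $h$ conjectures $X$, so this candidate belongs to $K$, and $f(T[j])$ is again defined. The claim now gives $f(T[i])\sqsubseteq f(T[j])\sqsubseteq f(T[k])$. Hence $W_{g(T[j])}=X$. ■
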